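# When Are Feynman–Kac Correctors Exact? A Sharp Langevin Window for Compositional Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Feynman–Kac correctors sample a product $\prod_k p_k^{\beta_k}$ of diffusion models with weighted particles. The drift and the Langevin strength are usually treated as free parameters that affect efficiency but not correctness. We show that this fails for a sampler started from pure noise, and we determine precisely when it holds. Let $\lambda_k$ be the drift coefficients, balanced so that $\sum_k\lambda_k\beta_k=1$, and let $\zeta$ be the Langevin strength. The sampler is exact for all experts with finite moments if and only if
$$\chi=\sum_k\big(\beta_k(\lambda_k-\zeta^2)\big)_+\le1 .$$
For classifier-free guidance at scale $\omega>1$, this is the window $1-1/\omega\le\zeta^2\le\omega/(\omega-1)$. On either side of it, the total-variation error can be arbitrarily close to one, even with exact scores, exact integration and infinitely many particles. The same threshold governs cost. If $\chi<1$ and $\sum_k\beta_k\ge1$, a number of particles polynomial in the inverse accuracy and in an overlap constant suffices, with no other dependence on the data, the dimension or the final noise level $t_0$. If $\chi>1$, importance sampling can remain biased up to $\exp(t_0^{-c})$ particles, for data in the unit disc with bounded overlap constant. A directional weight restores both guarantees at every $\zeta>0$.

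## 1 Introduction

**The problem setting.** We are given $K$ diffusion models and exponents $\beta_k$ of either sign, with $B=\sum_k\beta_k>0$. We want to sample the weighted product of their laws using only their scores. Tempering, products of experts and classifier-free guidance (CFG) [1] are special cases.

**Overview of existing methods.** Adding the scores does not sample the product [2]. Feynman–Kac correctors compensate with particle weights [3], and essentially every proposal has a matching weight [4]. One must therefore choose a proposal.

Kim, Ahn and Chertkov [5] approached this choice analytically. They studied a family with drift coefficients $\lambda_k$ and a Langevin strength $\zeta$, and singled out $\lambda_k=1/B$, which cancels the leading term of the log-weight rate. They regard $\zeta$ as a gauge that leaves the weighted law unchanged, and hypothesize that increasing it helps when time steps are fine enough. Their bounds hold at one noise level at a time, and they leave finite-particle guarantees open.

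**Main results.** A single number, the $\chi$ above, decides both correctness and cost in this family.

1. The sampler is exact for all experts if and only if $\chi\le1$ (Theorem 4.1). For $\lambda_k=1/B$, the condition is
$$\frac{B_-}{B_+}\le B\zeta^2\le\frac{B_+}{B_-},\qquad B_\pm=\sum_k(\pm\beta_k)_+ .\tag{1}$$
2. For any $\zeta>0$, a directional weight makes the sampler exact without changing its proposal (Proposition 4.4).
3. If $\chi<1$ and $B\ge1$, sequential Monte Carlo (SMC) has a dimension-free polynomial error bound (Theorem 5.1).
4. If $\chi>1$, no such bound holds, even for compactly supported data (Theorem 5.3).

**Overview of derivations.** Each corrector is the time reversal of an auxiliary noising process started from the target. We show that the sampler recovers only the part of the target whose noising paths reach the Gaussian prior. In the noising process some experts attract and others repel, and $\chi$ is the total repulsion. When $\chi\le1$, a weighted sum of the experts' energies is a Lyapunov function. When $\chi>1$, we construct a moving trap that carries paths away from the prior forever.

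**Limitations.** We assume exact scores, continuous time and constant parameters. The negative results are worst-case statements.

## 2 Problem setting

### 2.1 Experts and target

We index time by the noise variance $t$, so that pure noise is $t=\infty$. Every linear diffusion model takes this form after rescaling space and time [5, App. B]. The experts $\pi_1,\dots,\pi_K$ are probability measures on $\mathbb R^d$, **assumed throughout to have finite moments of all orders**. Put
$$p_k(t,x)=\int e^{-|x-z|^2/2t}\,\pi_k(dz)\in(0,1],\qquad s_k=\nabla\log p_k,\qquad s_c=\sum_kc_ks_k\quad(c\in\mathbb R^K).$$
Let $m_k$ and $\mathrm{Cov}_k$ be the posterior mean and covariance of $z$ given $(t,x)$. Tweedie's identities and the heat equation give
$$s_k=\frac{m_k-x}{t},\qquad v_k:=\nabla\!\cdot s_k+\frac dt=\frac{\operatorname{tr}\mathrm{Cov}_k}{t^2}\ge0,\qquad \partial_t\log p_k=\frac{v_k+|s_k|^2}{2}.\tag{2}$$
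Jensen's inequality gives $|s_k|^2\le-(2/t)\log p_k$. Hence the scores grow at most linearly in $x$, and no process below explodes on a compact interval of positive $t$.

For $\gamma\in\mathbb R^K$ with $\sum_k\gamma_k=B$, define
$$\rho_t^\gamma=\Big(\frac{B}{2\pi t}\Big)^{d/2}\prod_kp_k(t,\cdot)^{\gamma_k},\qquad Z_t(\gamma)=\int\rho_t^\gamma,\qquad\rho_t=\rho_t^\beta .$$
We fix a final level $t_0>0$ with $Z_{t_0}(\beta)<\infty$. The target is $\pi^\star=\rho_{t_0}/Z_{t_0}(\beta)$. Equivalently, it is the zero-noise product of the data laws $\pi_k*\mathcal N(0,t_0I)$. We write $n_t$ for the density of $\mathcal N(0,tI/B)$.

### 2.2 The $(K+1)$-parameter family

Let $a_k=\lambda_k\beta_k$ and $\zeta\ge0$. Generation runs with $t$ decreasing. With $d\tau=-dt$, the family of [5] is
$$dX=\tfrac12(s_a+\zeta^2s_\beta)\,d\tau+\zeta\,dW,\qquad d\log w=h\,d\tau,\tag{3}$$
$$h=-\partial_t\log\rho_t+\tfrac12(\nabla\!\cdot s_a+s_a\cdot s_\beta).\tag{4}$$

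We always assume that the drift is **balanced**, meaning $\sum_ka_k=1$. For a common $\lambda$, this is the choice $\lambda=1/B$. Without balance, $h$ has a quadratic term that is not integrable at pure noise, already for point masses (compare [5]).

With $f=\frac12s_{a-\beta/B}$, substituting (2) in (4) gives
$$h=\nabla\!\cdot f+f\cdot s_\beta-\frac{B-1}{2B}\sum_k\beta_kv_k-\frac12\sum_k\beta_k\,|s_k-s_\beta/B|^2.\tag{5}$$

Let $Q_{T,x}$ be the law of (3) started from $x$ at level $T$, and let $Q^T=\int n_T(x)Q_{T,x}\,dx$. The weight is $w_T=\exp\int_{t_0}^Th(t,X_t)\,dt$. We write $Q[F;A]$ for $\int_AF\,dQ$. Finally, put
$$e=\zeta^2\beta-a,\qquad\chi=\sum_k(-e_k)_+,\qquad\chi'=\sum_k(e_k)_+,\qquad\text{so that}\quad\chi'-\chi=B\zeta^2-1.\tag{6}$$

## 3 Preliminary lemmas

### 3.1 The noising process

Let $P_{t,x}$ be the law of
$$dX=\tfrac12s_e\,dt+\zeta\,dW,\tag{7}$$
started from $x$ at level $t$ and run with $t$ increasing. Its generator is $\mathcal L=\frac12s_e\cdot\nabla+\frac{\zeta^2}2\Delta$. Put $\mathbf P=\int\rho_{t_0}(x)P_{t_0,x}\,dx$. The next lemma is the usual Jarzynski–Crooks relation [6, 7, 4].

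**Lemma 3.1 (Time reversal).** *For $T<\infty$ and every functional $F\ge0$ of the path on $[t_0,T]$,*
$$\int\rho_T(x)\,Q_{T,x}[w_TF]\,dx=\mathbf P[F].$$

*Proof.* Let $\mathcal A$ be the generator of (3). By (4),
$$(\partial_t+\mathcal A^*+h)(\rho_tu)=\rho_t(\partial_t+\mathcal L)u$$
for every smooth $u$. For $\zeta>0$, uniqueness for the Dirichlet problem gives the claimed identity for the transition kernels killed outside a ball. Let the ball grow and use the Markov property. For $\zeta=0$, the claim is the change-of-variables formula for the flow. ∎

This proves exactness for particles drawn from $\rho_T$ at a finite level. An actual sampler starts from the Gaussian prior, so we must examine $T\to\infty$.

### 3.2 The Gaussian bulk

Define
$$\mathcal B_L(t)=\{x:|x|^2\le Lt\log t\},\qquad G=\{X_t\in\mathcal B_1(t)\text{ for all large }t\}.$$

**Lemma 3.2 (Bulk estimates).** *Fix $L\ge1$.*

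*(a) Uniformly on $\mathcal B_L(t)$, as $t\to\infty$,*
$$\rho_t/n_t\to1,\qquad|m_k|+t^2v_k=O(1),\qquad h=O\big(t^{-3/2}\sqrt{\log t}\big).$$

*(b) As $t_1\to\infty$, $\ \inf_{T\ge t_1}Q^T\big(X_t\in\mathcal B_1(t)\text{ for all }t\in[t_1,T]\big)\to1$.*

*(c) As $t_1\to\infty$, $\ \inf_{x\in\mathcal B_L(t_1)}P_{t_1,x}(G)\to1$.*

*These estimates are uniform over experts on $\mathbb R^d$ with uniformly bounded moments.*

*Proof.* **(a)** The posterior is $\pi_k$ tilted by $\exp(x\cdot z/t-|z|^2/2t)$. This factor tends uniformly to one on $|z|\le t^{1/4}$. Everywhere it is at most $e^{|x|^2/2t}\le t^{L/2}$, while $\int_{|z|>t^{1/4}}(1+|z|^2)\,d\pi_k$ decays faster than any power of $t$. This gives the first two claims. Score differences, and hence $f$, are then $O(1/t)$, and $\nabla\!\cdot f=O(t^{-2})$. The bound on $h$ follows from (5).

**(b), (c)** Put $Y=X/\sqrt t$. Use the clock $\sigma=-\log t$ for (3) and $\sigma=\log t$ for (7). While $X_t\in\mathcal B_{4L}(t)$, both equations become
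$$dY=-\tfrac12B\zeta^2Y\,d\sigma+\zeta\,dW+O(t^{-1/2})\,d\sigma .$$
Until exit, and for $t\ge t_1$, the process $Y$ therefore differs by $O(t_1^{-1/2})$ from an Ornstein–Uhlenbeck process, which is constant if $\zeta=0$.

In (b) this process is stationary. In (c) it is a term of norm at most $\sqrt{L\log t_1}$ plus a process started from zero. The stationary and zero-start processes have uniformly sub-Gaussian suprema on unit intervals. A union bound over these intervals shows that the exit probability tends to zero. In (c), Borel–Cantelli also gives $|Y|=o(\sqrt{\log t})$ on the event of no exit. ∎

### 3.3 The sampler started from pure noise

On $G$, the limit $w=\lim_Tw_T$ exists in $(0,\infty)$ by Lemma 3.2(a).

**Proposition 3.3 (What the sampler computes).** *The measure $Q=w^{-1}\mathbf 1_G\mathbf P$ is a probability measure. It is the limit of the Gaussian-initialized samplers:*
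$$Q^T[F(X,w_T)]\to Q[F(X,w)]$$
*for every bounded measurable $F$ that depends on a bounded time interval of the path and is continuous in the weight. For $\varphi\ge0$,*
$$Q[w\,\varphi(X_{t_0})]=\int\varphi(x)\,\rho_{t_0}(x)\,P_{t_0,x}(G)\,dx.\tag{8}$$

*Proof.* Fix a large $t_1$, and let $G_{t_1}^T$ be the event in Lemma 3.2(b). By Lemma 3.1,
$$Q^T[F;G^T_{t_1}]=\mathbf P\big[F\,w_T^{-1}\,(n_T/\rho_T)(X_T);\,G^T_{t_1}\big].$$
By Lemma 3.2(a), the integrand is dominated by $Cw_{t_1}^{-1}\mathbf 1\{X_{t_1}\in\mathcal B_1(t_1)\}$. This function has $\mathbf P$-integral $C\int_{\mathcal B_1(t_1)}\rho_{t_1}<\infty$. So the right side tends to $\mathbf P[Fw^{-1};G_{t_1}^\infty]$.

Now let $t_1\to\infty$ and use Lemma 3.2(b). Taking $F=1$ shows that $Q$ has mass one, and (8) follows from the definition of $Q$. ∎

The **output law** is $\pi^{\rm out}(\varphi)=Q[w\varphi(X_{t_0})]/Q[w]$. It is the infinite-particle limit of importance sampling. It is also the limit of SMC with multinomial resampling at finitely many fixed levels where $Z_t(\beta)<\infty$ [8, Ch. 9]. We call the sampler **exact** if $\pi^{\rm out}=\pi^\star$.

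## 4 Main results: Exactness

### 4.1 Result 1: $\chi\le1\iff$ exactness for all experts

**Theorem 4.1 (Exactness criterion).** *Let $B>0$, $\zeta\ge0$ and $\sum_ka_k=1$.*

*(i) If $\chi\le1$, then $Q[w\varphi(X_{t_0})]=\int\varphi\rho_{t_0}$ for all dimensions, experts and $t_0$. In particular, the sampler is exact.*

*(ii) If $\chi>1$, then for every $t_0>0$ there are experts on $\mathbb R^2$, with $\sup_{t\ge t_0}Z_t(\beta)<\infty$, for which the sampler is not exact. For their tensor powers, $\mathrm{TV}(\pi^{\rm out},\pi^\star)\to1$.*

*Proof.* **Sufficiency.** By (8), it is enough to show that $P_{t_0,x}(G)=1$ for all $x$. If $e=0$, this follows from the law of the iterated logarithm. Otherwise define
$$U(t,x)=-\sum_k|e_k|\log p_k(t,x)\ge0,\qquad A_\pm=\sum_k(\pm e_k)_+s_k .$$
Then $s_e=A_+-A_-$ and $\nabla U=-(A_++A_-)$. By (2),
$$2(\partial_t+\mathcal L)U=|A_-|^2-|A_+|^2-\sum_k|e_k||s_k|^2-(1+\zeta^2)\sum_k|e_k|v_k+\frac{\zeta^2d\,\|e\|_1}{t}.$$
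Cauchy–Schwarz gives $|A_-|^2\le\chi\sum_k(-e_k)_+|s_k|^2$. Since $\chi\le1$ and $v_k\ge0$, the right side is at most its last term. Itô's formula, localization and Fatou's lemma yield
$$P_{t_0,x}[U(t,X_t)]\le U(t_0,x)+\tfrac12\zeta^2d\,\|e\|_1\log(t/t_0).$$

For $y\notin\mathcal B_L(t)$ and large $t$,
$$p_k(t,y)\le e^{-|y|^2/8t}+\pi_k(|z|>|y|/2)\le2t^{-L/8}.$$
Markov's inequality therefore gives
$$\limsup_{t\to\infty}P_{t_0,x}\big(X_t\notin\mathcal B_L(t)\big)\le4\zeta^2d/L .$$
By Lemma 3.2(c) and the Markov property, $P_{t_0,x}(G)\ge1-4\zeta^2d/L$. Let $L\to\infty$.

**Necessity.** See Appendix A. ∎

**Corollary 4.2 (The Langevin window).** *For $\lambda_k=1/B$, the sampler is exact for all experts if and only if (1) holds, where $B_+/0=\infty$. For CFG, with $\beta=(\omega,1-\omega)$ and $\omega>1$, the condition is*
$$\frac{\omega-1}{\omega}\le\zeta^2\le\frac{\omega}{\omega-1}.$$
*It remains necessary when $\pi_1$ is required to be a conditional law of $\pi_2$, that is, $\pi_1\le C\pi_2$ for some $C$.*

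*Proof.* Here $\chi=(1/B-\zeta^2)B_+$ if $B\zeta^2\le1$, and $\chi=(\zeta^2-1/B)B_-$ otherwise. The two laws constructed in Appendix A can be made to dominate one another in either prescribed direction. ∎

Thus, at $\lambda=1/B$, positive exponents allow every $\zeta$. The only strength that works for all exponents with sum $B$ is $\zeta^2=1/B$. At guidance scale $7.5$, the window is approximately $0.87\le\zeta^2\le1.15$.

**Remark 4.3 (A log-concave example).** On the line, take CFG with $\pi_1\propto e^{-2|z|}$, $\pi_2\propto e^{-|z|}$ and $\zeta<1$. As $t\to\infty$, we have $s_1\to-2$ and $s_2\to-1$ uniformly on $x\ge(2+\epsilon)t$. There the drift of (7) tends to $(1-\zeta^2)(\omega+1)/2$.

Suppose this number exceeds $2$, and take $\epsilon$ small and $t_0$ large. A path started beyond $(2+2\epsilon)t_0$ then stays in that region forever with probability close to one. By (8) and Lemma 3.2(c), the sampler is biased. For $\omega=7.5$, this occurs whenever $\zeta^2<9/17$.

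### 4.2 Result 2: A directional weight $\implies$ exactness for every $\zeta>0$

Let $\zeta>0$. Choose a balanced vector $\tilde a$ whose index (6) satisfies $\tilde\chi<1$. One choice is
$$\tilde a_k=\zeta^2\beta_k-(B\zeta^2-1)/K,\qquad\tilde\chi=(1-B\zeta^2)_+ .$$
Let $\tilde h$, $\tilde w$ and $\tilde Q$ be the objects associated with $\tilde a$. Keep the original proposal (3), and use the directional weight
$$d\log\hat w=\big(\tilde h-\tfrac12|j|^2\big)\,d\tau+j\cdot dW,\qquad j=s_{\tilde a-a}/(2\zeta).\tag{9}$$
This weight belongs to the general family of [4].

**Proposition 4.4 (Repair).** *For every balanced $a$ and every $\zeta>0$, we have $Q[\hat w\varphi(X_{t_0})]=\int\varphi\rho_{t_0}$.*

*Proof.* In the bulk, $j=O(1/t)$. So the stochastic exponential $\mathcal E_{t_1}$ of $\int j\cdot dW$, taken from level $\infty$ down to level $t_1$, is well defined. It has mean at most one and tends to one in probability as $t_1\to\infty$. Hence it tends to one in $L^1(Q)$.

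By Girsanov's theorem, $\mathcal E_{t_0}Q$ and $\tilde Q$ have the same transitions below level $t_1$. We compare their marginals at that level with the marginal of $Q$. For $\mathcal E_{t_0}Q$, the distance in total variation tends to zero by the $L^1$ convergence above. For $\tilde Q$, apply Girsanov's theorem on $[t_1,T]$, stopped on leaving the bulk. The relative entropy is $O(1/t_1)$ uniformly in $T$, and Lemma 3.2(b) controls the exit. So this distance also tends to zero.

Thus $\mathcal E_{t_0}Q=\tilde Q$. Since $\hat w=\tilde w\,\mathcal E_{t_0}$, Theorem 4.1(i) applies. ∎

The restriction $\zeta>0$ is necessary. For $\zeta=0$ and $\chi>1$, the proposal in Appendix A misses an open set altogether.

## 5 Main results: Number of particles

Let $\hat\pi_N$ be the normalized weighted empirical measure of $N$ particles started from pure noise, with multinomial resampling at $m\ge0$ fixed levels. Importance sampling is the case $m=0$.

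Fix $\eta\in(0,1]$. We call $M\ge1$ an **overlap constant** if:

- $Z_{t_0}(\beta)\ge1/M$;
- $Z_{t_0}(\gamma)\le M$ whenever $\sum_k\gamma_k=B$ and $\|\gamma-\beta\|_1\le\eta$;
- $Z_t(\beta)\le M$ at each resampling level.

These conditions concern only normalizing constants of products of the experts.

### 5.1 Result 3: $\chi<1\implies$ a dimension-free particle bound

**Theorem 5.1.** *Let $B\ge1$ and $\chi<1$. There is $\delta\in(0,1]$, depending only on $(\beta,a,\zeta,\eta)$, such that*
$$\sup_{0\le\varphi\le1}\mathbb E\,|\hat\pi_N(\varphi)-\pi^\star(\varphi)|\le17\,(m+1)\,M^2N^{-\delta/4}$$
*for all dimensions, experts and $t_0>0$ with overlap constant $M$. With the weight (9), the same holds for every balanced $a$ and every $\zeta>0$, with $\delta$ also depending on $\tilde a$.*

The proof is in Appendix C. The same bound controls the total-variation error of one sample drawn from $\hat\pi_N$.

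**Corollary 5.2 (Guidance).** *Let $\pi_1$ be $\pi_2$ conditioned on a class of probability $\varpi$. Strictly inside the CFG window, importance sampling reaches error $\epsilon$ with $\lceil(17\varpi^{-2\omega}/\epsilon)^{4/\delta}\rceil$ particles, in every dimension and at every final noise level.*

*Proof.* The ratio $p_1/p_2$ is at most $1/\varpi$ and has mean one under the noised unconditional law. The quantity $Z_t(\gamma)$ is its moment of order $\gamma_1$. Hence $Z_t(\beta)\ge1$, and $M=\varpi^{-\omega}$ is an overlap constant. ∎

### 5.2 Result 4: $\chi>1\implies$ no such bound, even for compact data

For compactly supported experts the $m_k$ are bounded. The proof of Lemma 3.2(c) then applies globally, so the sampler is exact. For data in the unit ball, integrating the bounds of [5] confines the log-weight to an interval of length $O(1/t_0)$. This gives a particle bound $\exp(O(1/t_0))$. Outside the window, a cost of this type is unavoidable.

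**Theorem 5.3.** *Let $B>0$ and $\chi>1$. There are $c>0$ and $M,N_0<\infty$ with the following property. For every sufficiently small $t_0$, there are experts in the unit disc with overlap constant $M$, and a set $\Omega$, such that importance sampling satisfies*
$$\mathbb E\,\hat\pi_N(\Omega)\le\pi^\star(\Omega)-c\qquad\text{for all }N_0\le N\le\exp(t_0^{-c}).$$
*For CFG, $\pi_1$ can be a conditional law of $\pi_2$ with class probability at least $c$.*

The proof is in Appendix B.

## 6 Related works and scope

**Correctors and their selection.** The family (3) and the choice $\lambda=1/B$ are due to [5], building on [3, 4]. The identities behind their exactness statements are valid on finite noise intervals with exact initialization, as in Lemma 3.1. Our results concern the passage to pure noise.

Lee et al. [9] found a different failure, in which an intermediate product is not normalizable. In our examples all intermediate normalizing constants are bounded. Methods that fit the proposal from particles [10, 11] lie outside our classification.

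**Convergence guarantees.** The large-Langevin limits in [12, 5] concern a fixed path of finite action on a finite horizon, so they do not conflict with Theorem 4.1. Strasman et al. [13] bound the error of SMC-guided diffusion under bounded potentials and dissipativity assumptions. They include score and discretization errors, which we omit. Theorem 5.1 needs neither of their assumptions.

**Origins of the tools.** That singular reverse paths cause a deficit in Jarzynski's identity is known as absolute irreversibility [14]. Formula (8) is an instance of that principle. The inequality $v_k\ge0$ is the Euclidean Li–Yau inequality. The favorable sign of positive-exponent products, used in Appendix C, underlies heat-flow monotonicity [15, 16]. We combine it with a standard $L^p$ energy estimate. To our knowledge, the criterion $\chi\le1$, the Lyapunov function with coefficients $|e_k|$, and the matching counterexamples are new.

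## 7 Discussion

**Summary of contributions.** Balanced dynamics are exact for all experts precisely when $\chi\le1$. For $B\ge1$, strict inequality also gives a dimension-free particle bound. With a negative exponent, more Langevin noise can turn an exact sampler into an inconsistent one. The hypothesis of [5] that stronger Langevin noise helps is therefore false in general. Their experiments use positive exponents, for which we prove exactness at $\lambda=1/B$ and every $\zeta$.

**Limitations of theoretical results.** For $B<1$, and at the boundary $\chi=1$, we prove exactness but give no rate. We have not optimized $\delta$. The overlap constant can itself grow with the dimension or with $1/t_0$, although for class-conditional guidance it depends only on the class probability and the scale.

## Appendix A. Proof of Theorem 4.1(ii)

Give the experts with $e_k<0$ a common law $\pi_-$, and the others a common law $\pi_+$. The drift of (7) is then $\frac12(\chi's_+-\chi s_-)$. We trap this process near $t^\kappa y_*$, where $y_*=(1,0)$ and $\kappa>1/2$.

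**Step 1 (three directions).** For $\kappa\in(\frac12,1)$ and $\nu>0$, put $r=2-1/\kappa\in(0,1)$. Consider the circle
$$|u|^2=2(1-\kappa)\,u\cdot y_*+2(2\kappa-1)\nu .$$
Let $u_0$ be its rightmost point. Let $u_1,u_2$ be its two points with first coordinate $(1-1/\chi)/2$. Define
$$m_*=y_*+\frac{\chi'(u_0-y_*)-2\kappa y_*}{\chi}.$$
As $(\kappa,\nu)\to(\frac12,0)$, the circle tends to the one with diameter $[0,y_*]$. Also $u_0\to y_*$ and $m_*\to(1-1/\chi)y_*$. Because $\chi>1$, this last point is interior to the limiting triangle $u_0u_1u_2$.

Fix $(\kappa,\nu)$ so close to $(\frac12,0)$ that the triangle contains a disc of radius $c_0>0$ about $m_*$, and that $E_i:=\kappa(u_i\cdot y_*-2\nu)>0$ for $i=0,1,2$. The equation of the circle gives
$$\tfrac12|u_i|^2+E_i+\nu=u_i\cdot y_*=|u_i|^2+rE_i .$$
The weighted arithmetic–geometric mean inequality therefore yields
$$\theta\,u_i\cdot y_*-\tfrac12\theta^2|u_i|^2-E_i\theta^r\le\nu\qquad(\theta\ge0),\tag{10}$$
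with equality exactly at $\theta=1$.

**Step 2 (the experts).** Let
$$\pi_-\propto\sum_{i=0}^2\int_0^\infty\delta_{\theta u_i}\,e^{-E_i\theta^r}d\theta .$$
For a small $\epsilon>0$, define $\pi_+$ by the same formula with one of two changes:

- multiply $E_1$ and $E_2$ by $1+\epsilon$, which gives $\pi_+\le C\pi_-$; or
- multiply $E_0$ by $1-\epsilon$, which gives $\pi_-\le C\pi_+$.

Either choice works below, and all moments are finite.

Label the two laws "light" and "heavy", so that $p_{\rm light}\le Cp_{\rm heavy}$. For $0\le g\le1$,
$$e^{-(1-\epsilon)E\theta^r}g\le\big(e^{-E\theta^r}g\big)^{1-2\epsilon}\big(e^{-E\theta^r/2}\big)^{2\epsilon}.$$
Taking $g=e^{-|x-\theta u_i|^2/2t}$ and using Hölder's inequality gives $p_{\rm heavy}\le Cp_{\rm light}^{1-2\epsilon}$.

Require $4\epsilon(\|\beta\|_1+1)\le B$. If $\sum_k\gamma_k=B$ and $\|\gamma-\beta\|_1\le1$, then
$$c\,p_{\rm light}^{3B/2}\le\prod_kp_k^{\gamma_k}\le C\,p_{\rm light}^{B/2}.$$
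For $t\ge1$, we have $p_{\rm light}\ge c$ on $|x|\le\sqrt t$, and $p_{\rm light}\le e^{-|x|^2/8t}+Ce^{-c|x|^r}$ everywhere. Hence, for some $M$,
$$M^{-1}\le Z_t(\gamma)\le M\qquad(t\ge1).\tag{11}$$

**Step 3 (posterior means).** Write $x=t^\kappa y$ and $\hat m_\pm=t^{-\kappa}m_\pm$. The function
$$\Lambda_t(y)=t^{1-2\kappa}\log\big(e^{|x|^2/2t}p_-(t,x)\big)$$
is convex, with gradient $\hat m_-$. Rescale $\theta$ by $t^\kappa$ and note that $\kappa r=2\kappa-1$. Laplace's method gives, locally uniformly,
$$\Lambda_t(y)\to\Lambda(y)=\max_{i,\ \theta\ge0}\big\{\theta\,u_i\cdot y-\tfrac12\theta^2|u_i|^2-E_i\theta^r\big\}.$$
By (10), $\Lambda(y_*)=\nu$. Taking $\theta=1$ gives
$$\Lambda(y)-\Lambda(y_*)\ge\max_iu_i\cdot(y-y_*)\ge m_*\cdot(y-y_*)+c_0|y-y_*|.$$
Convexity gives $\hat m_-\cdot(y-y_*)\ge\Lambda_t(y)-\Lambda_t(y_*)$. Thus, locally uniformly as $t\to\infty$,
$$(y-y_*)\cdot(m_*-\hat m_-)\le-c_0|y-y_*|+o(1).\tag{12}$$

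For $\pi_+$, the corresponding maximizers at $y_*$ all lie on ray $0$, and they tend to $\theta=1$ as $\epsilon\to0$. The rescaled posterior concentrates near the maximizers and has Gaussian tails. So $|\hat m_+-u_0|$ can be made as small as we wish, uniformly on $|y-y_*|\le r_0$, by choosing first $\epsilon$ small, then $r_0<1/2$ small, and then $t$ large.

**Step 4 (the trap).** With $Y=t^{-\kappa}X$ and $\sigma=\log t$, equation (7) becomes
$$dY=V\,d\sigma+\zeta t^{1/2-\kappa}dW,$$
where
$$V=\tfrac\chi2(m_*-\hat m_-)+\tfrac{\chi'}2(\hat m_+-u_0)-\Big(\kappa+\frac{\chi'-\chi}2\Big)(Y-y_*).$$
Choose $\epsilon$ and $r_0$ so that, for large $t$, the last two terms have total norm at most $\chi c_0/4$ on $|Y-y_*|\le r_0$. By (12), for all large $t$,
$$(Y-y_*)\cdot V\le0\qquad\text{when }r_0/2\le|Y-y_*|\le r_0 .$$

Apply Itô's formula to $(|Y-y_*|^2-r_0^2/4)_+^3$, stopped at radius $r_0$. The drift $V$ contributes a nonpositive term. The second-order term is at most $Ct^{1-2\kappa}d\sigma$, which is integrable. Hence, for large $t_0$,
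$$P_{t_0,x}\big(|Y-y_*|\text{ ever reaches }r_0\big)\le Ct_0^{1-2\kappa},\qquad x\in\Omega:=\{|t_0^{-\kappa}x-y_*|<r_0/2\}.\tag{13}$$
For $\zeta=0$, this probability is zero.

**Step 5 (bias).** A trapped path has $|X_t|\ge t^\kappa/2$ for all $t$, so it is not in $G$. For large $t_0$, therefore, $P_{t_0,x}(G)\le1/4$ on $\Omega$. By Lemma 3.2(c), $P_{t_0,x}(G)\ge3/4$ on $\mathcal B_1(t_0)$. Formula (8) gives $\pi^{\rm out}\ne\pi^\star$. The scaling $(x,t)\mapsto(cx,c^2t)$ moves the example to any prescribed $t_0$.

For tensor powers of the experts, $Q^T$ and $w_T$ factorize. The output and target are then tensor powers of two distinct probability measures, so their total-variation distance tends to one. ∎

## Appendix B. Proof of Theorem 5.3

Truncate both laws of Appendix A to $\theta\le R$ and renormalize. We first stop at a large fixed level $t_*$, in place of $t_0$. The domination between the laws, the bounds (11) and Lemma 3.2 all hold uniformly in $R\ge1$.

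**The trap persists.** Put $T=(R/2)^{1/\kappa}$. For $t\le T$, the rescaled variable $\theta$ ranges over an interval containing $[0,2]$. For $y$ near $y_*$, all maximizers in Step 3 are near $\theta=1$. So that step holds uniformly in $R$, after decreasing $r_0$ if necessary, and (13) holds up to level $T$.

Let $A=\{|T^{-\kappa}X_T-y_*|\le r_0\}$. Since $wQ\le\mathbf P$,
$$Q\big[w\mathbf 1_\Omega(X_{t_*});A^c\big]\le CMt_*^{1-2\kappa}\,\pi^\star(\Omega).$$

**The proposal misses the trap.** The proof that the $m_k$ are bounded in Lemma 3.2(a) extends to $|x|\le t^{1/2+r/10}$. Indeed, the tilt still tends to one on $|z|\le t^{1/4}$, and the remaining part contributes at most $C\exp(t^{r/5}/2-ct^{r/4})$. The Ornstein–Uhlenbeck comparison on this larger region gives
$$Q\big(|X_T|>T^{1/2+r/10}\big)\le Ce^{-cT^{r/5}}.$$
Since $\kappa-\frac12=\kappa r/2>r/10$, the same bound holds for $Q(A)$ when $R$ is large.

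**Conclusion.** By Lemma 3.2(a,b), $Q(w\ge\frac12)\ge\frac34$ for large $t_*$. By Hoeffding's inequality, the average of $N$ weights is below $\frac14$ with probability at most $e^{-N/8}$. Therefore
$$\mathbb E\,\hat\pi_N(\Omega)\le NQ(A)+e^{-N/8}+4CMt_*^{1-2\kappa}\pi^\star(\Omega).$$
Fix $t_*$ so that the last term is at most $\pi^\star(\Omega)/4$. For this $t_*$, the probability $\pi^\star(\Omega)$ is bounded below uniformly in $R$. For suitable $N_0$ and $c'>0$ and all large $R$, each of the other two terms is at most $\pi^\star(\Omega)/4$ when $N_0\le N\le\exp(R^{c'})$.

Rescaling the data into the unit disc turns $t_*$ into $t_0=\mathrm{const}\cdot R^{-2}$, and preserves (11). ∎

## Appendix C. Proof of Theorem 5.1

Here constants depend only on the parameters named in the theorem. By (6), $\chi<1$ forces $\zeta>0$.

### C.1 An energy estimate

For a probability vector $\alpha$ with positive entries, put
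$$\vartheta=\frac14\Big(\sum_k\frac{e_k^2}{\alpha_k}-\Big(\sum_ke_k\Big)^2\Big),\qquad D=\sum_k\alpha_k|s_k-s_\alpha|^2,\qquad\bar v=\sum_k\alpha_kv_k .$$
As $\alpha\to|e|/\|e\|_1$, we have $\vartheta\to\chi\chi'$. (If $e=0$, then $\vartheta=0$.) By (6),
$$B\zeta^2-\chi\chi'=(1+\chi')(1-\chi)>0 .$$
We can therefore fix $\alpha$ with $\vartheta<B\zeta^2$. Cauchy–Schwarz gives
$$|s_c|^2\le\Big(\sum_kc_k^2/\alpha_k\Big)D\qquad\text{whenever }\textstyle\sum_kc_k=0.\tag{14}$$

**Lemma C.1.** *Let $B\ge1$, $\chi<1$ and $C_0\ge0$. For all sufficiently small $\delta>0$ and all $T<\infty$,*
$$\mathbf P\Big[\exp\Big(\delta\int_{t_0}^T(h+C_0D)\,dt\Big)\Big]\le M .$$

*Proof.* **Step 1 (a comparison product).** Let $\mu=\rho_t^{B\alpha}$. Since $B\ge1$, Jensen's inequality gives $\int p_k^B\,dx\le(2\pi t/B)^{d/2}$. Hölder's inequality then gives $\int\mu\le1$.

Write $\operatorname{div}_\mu g=\nabla\!\cdot g+Bs_\alpha\cdot g$. Decompose the noising drift as
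$$\tfrac12s_e=\tfrac12(B\zeta^2-1)s_\alpha+g .$$
By (14), $|g|^2\le\vartheta D$. Using (2),
$$\frac{\partial_t\mu}{\mu}=-\frac d{2t}+\frac B2\big(\bar v+|s_\alpha|^2+D\big),\qquad\frac{\mathcal L^*\mu}{\mu}=\frac12\Big(\bar v-\frac dt+B|s_\alpha|^2\Big)-\operatorname{div}_\mu g .$$
Hence
$$\mathcal R:=\frac{\partial_t\mu-\mathcal L^*\mu}{\mu}=\frac{B-1}2\bar v+\frac B2D+\operatorname{div}_\mu g .$$
Also, (5) and (14) give $|f|^2\le CD$ and
$$H:=h+C_0D\le\operatorname{div}_\mu f+C\big((B-1)\bar v+D\big).$$

**Step 2 (monotonicity).** Choose $\ell\ge2$ so large that $q=\ell/(\ell-1)$ satisfies
$$q\vartheta<B\zeta^2,\qquad(q-1)\|\beta-B\alpha\|_1\le\eta .$$
On a ball, solve $(\partial_t+\mathcal L+\delta H)u=0$ with zero boundary values and a smooth, compactly supported terminal value $0\le u(T,\cdot)\le1$. The solution is smooth and nonnegative. Integration by parts gives
$$\frac d{dt}\int u^\ell\mu=\int\Big[\frac{\zeta^2}2\ell(\ell-1)u^{\ell-2}|\nabla u|^2+(\mathcal R-\ell\delta H)u^\ell\Big]\mu .$$
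Integrate the term $\operatorname{div}_\mu(g-\ell\delta f)$ by parts and complete the square in $\nabla u$. The right side is at least
$$\int u^\ell\mu\,\Big[\Big(\frac12-C\ell\delta\Big)(B-1)\bar v+\Big(\frac B2-C\ell\delta\Big)D-\frac q{2\zeta^2}|g-\ell\delta f|^2\Big].$$
Now $|g-\ell\delta f|^2\le(\sqrt\vartheta+C\ell\delta)^2D$ and $q\vartheta<B\zeta^2$. So the bracket is nonnegative for small $\delta$. It follows that $\int u^\ell\mu\le1$ at level $t_0$.

**Step 3 (conclusion).** By Hölder's inequality at level $t_0$,
$$\int u\rho_{t_0}\le\Big(\int\rho_{t_0}^q\mu^{1-q}\Big)^{1/q}=Z_{t_0}\big(q\beta-(q-1)B\alpha\big)^{1/q}\le M .$$
Use the Feynman–Kac representation of $u$. Let the ball increase to $\mathbb R^d$ and the terminal value increase to one. Monotone convergence proves the lemma. ∎

### C.2 Moments of the weights

Lemma C.1 with $C_0=0$, Lemma 3.1 and Fatou's lemma give
$$\int\rho_T(x)\,Q_{T,x}[w_T^{1+\delta}]\,dx\le M,\qquad Q[w^{1+\delta}]\le M.\tag{15}$$

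The same bounds hold for the weight (9), at pure noise and at the resampling levels. To see this, write $\hat w=\tilde w\mathcal E$ as in Proposition 4.4. Under $\tilde Q$, we have $\log\mathcal E=J+\frac12\langle J\rangle$, where $J$ is a local martingale with $\langle J\rangle=\int|j|^2$. With $\delta'=2\delta/(1-\delta)$, Hölder's inequality gives
$$Q[\hat w^{1+\delta}]=\tilde Q[\tilde w^{1+\delta}\mathcal E^\delta]\le\tilde Q\big[e^{J-\langle J\rangle/2}\big]^{\delta}\ \tilde Q\big[\tilde w^{1+\delta'}e^{\delta'\langle J\rangle/2}\big]^{1-\delta}.$$
The first integral is at most the initial mass, which is $1$ or $Z_T(\beta)\le M$. By (14), $\frac12|j|^2\le C_0D$. So for small $\delta$ the second integral is at most $M$, by Lemmas 3.1 and C.1 applied to $\tilde a$, together with Fatou's lemma at pure noise.

### C.3 From moments to particles

Let $\infty=T_0>T_1>\dots>T_m>T_{m+1}=t_0$, where $T_1,\dots,T_m$ are the resampling levels. Let $\Gamma_i$ be the unnormalized particle measure on arrival at $T_i$. Resampling gives each particle mass $\Gamma_i(1)/N$. We treat $\Gamma_0$ as a unit mass at pure noise.

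Let $\psi_i(x)$ and $\Psi_i(x)$ be the expectations, starting from $x$ at level $T_i$, of $w\varphi(X_{t_0})$ and $w^{1+\delta}$, where $w$ is the remaining weight. The particle measure is unbiased. So Theorem 4.1(i), or Proposition 4.4 for the weight (9), gives $\mathbb E\Gamma_i=\rho_{T_i}$ for $i\ge1$. With (15), this yields
$$\mathbb E\,\Gamma_i(1)\le M,\qquad\mathbb E\,\Gamma_i(\Psi_i)\le M\qquad(0\le i\le m).$$

The sequence $\Gamma_i(\psi_i)$ is a martingale from $\int\varphi\rho_{t_0}$ to $\Gamma_{m+1}(\varphi)$. Given the past, its increment $\xi_i$ is $\Gamma_i(1)/N$ times a sum of $N$ independent centered variables.

The von Bahr–Esseen inequality [17] states that $\mathbb E|\sum_nY_n|^p\le2\sum_n\mathbb E|Y_n|^p$ for independent centered $Y_n$ and $1\le p\le2$. Together with Jensen's inequality, it gives
$$\mathbb E\big[|\xi_i|^{1+\delta}\mid\text{past}\big]\le8\,\big(\Gamma_i(1)/N\big)^\delta\,\Gamma_i(\Psi_i).$$
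Hence
$$\mathbb E\big[|\xi_i|;\ \Gamma_i(1)\le\sqrt N\big]\le\big(8MN^{-\delta/2}\big)^{1/(1+\delta)}\le8MN^{-\delta/4}.$$
The probability that $\Gamma_i(1)>\sqrt N$ for some $i\le m$ is at most $mM/\sqrt N$.

Finally, $|\hat\pi_N(\varphi)-\pi^\star(\varphi)|$ is at most one, and it is also at most
$$\frac{\big|\Gamma_{m+1}(\varphi)-\int\varphi\rho_{t_0}\big|+\big|\Gamma_{m+1}(1)-Z_{t_0}(\beta)\big|}{Z_{t_0}(\beta)} .$$
Sum the increments for $\varphi$ and for $1$, and use $Z_{t_0}(\beta)\ge1/M$. The expected error is at most
$$mMN^{-1/2}+16(m+1)M^2N^{-\delta/4}\le17(m+1)M^2N^{-\delta/4}.\qquad∎$$
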